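# Chromatic Correlation Clustering with Overlaps and Multiple Labels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chromatic correlation clustering gives every pair of objects one label and every object one cluster. Bonchi, Gionis, Gullo and Ukkonen, who introduced it, proposed removing both restrictions. We remove them together and show that the resulting problem has approximation threshold exactly 2. Labels may come from arbitrary metric spaces, and each object may have its own rule on the kinds of clusters it can join at once. We give a deterministic $(2+\varepsilon)$-approximation and prove that ratio $2-\varepsilon$ is **NP**-hard. Even for disjoint clusters and label sets under Hamming distance, the previous guarantee grew with the maximum degree.

When each object has a budget on the number of its colors, we obtain ratio $9/5+\varepsilon$ and prove that $3/2-\varepsilon$ is **NP**-hard. The rounding method behind this result also settles locally budgeted edge-colored clustering: on hypergraphs of rank $r$, its threshold is the harmonic number $H_r$.

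**Keywords:** Overlapping clustering, edge-labeled graphs, approximation thresholds.

## 1. INTRODUCTION

In many clustering tasks, the data record what kind of relation holds between two objects. Chromatic correlation clustering [6] represents the kinds as edge colors and seeks a partition into nearly monochromatic cliques.

Two assumptions limit this model. Two people may be both colleagues and neighbors, but their edge has a single color. A person may belong to both a workplace and a neighborhood, but is placed in a single cluster. The conclusions of [6] name these two extensions as future work. The journal version [7] treats multiple labels, without overlaps, and proves a guarantee proportional to the maximum degree.

**Applications.** The experiments in [6] already call for a richer model. Their Youtube edges have several labels, of which a random one is kept. Their DBLP edges have topic distributions, of which only the main topic is kept. Our formulation accepts label sets and topic vectors directly.

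**Contributions.** Throughout, $\varepsilon>0$ is an arbitrarily small constant.

- We formulate chromatic clustering with metric labels and general overlap rules, and give a deterministic $(2+\varepsilon)$-approximation (Theorem 1). The ratio does not depend on the degrees, the label spaces or the amount of overlap. To our knowledge, no constant ratio was known even for the problem of [7].
- We prove that the constant 2 is optimal unless **P** = **NP** (Theorem 4).
- For color budgets we give a $(9/5+\varepsilon)$-approximation (Theorem 3) and prove hardness $3/2-\varepsilon$ (Theorem 5). Ordinary correlation clustering has ratios below $3/2$ [10], so budgets make approximation strictly harder.
- If each color forms disjoint cliques, the threshold for budgets is exactly $3/2$. More generally, locally budgeted edge-colored clustering [12] in rank $r$ has threshold $H_r=1+\frac12+\dots+\frac1r$ (Theorems 2 and 5). The best earlier ratio we know that is independent of the budget is $r$.

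Section 2 defines the problems. Section 3 presents the general algorithm, and Section 4 the algorithms for budgets. Section 5 proves the lower bounds, and Section 6 reviews earlier work.

## 2. PROBLEM DEFINITION

Let $V$ be a set of $n$ objects. Pairs are unordered. A family of disjoint labeled clusters *predicts* a label for each pair: the label of the cluster containing both objects, or a null label if there is no such cluster.

**Problem 1 (CHROMATIC-CORRELATION-CLUSTERING [6]).** *Each pair has a label in $L\cup\{l_0\}$, where $l_0$ is null. Find disjoint clusters with labels in $L$ that minimize the number of wrongly predicted pairs.*

We measure a wrong prediction by a distance, and we divide the relations into *layers*. Clusters in different layers may overlap.

**Problem 2 (LAYERED-CHROMATIC-CLUSTERING).** *Each layer $i\in[h]$ has a metric space $(X_i,d_i)$, a null label $o_i\in X_i$, and a label $\ell_i(uv)\in X_i$ for every pair. Each object $v$ has a policy $\mathcal R_v$, a nonempty family of subsets of $[h]$ that is closed under taking subsets.*

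*Choose disjoint labeled clusters in every layer, so that the set of layers in which $v$ is clustered belongs to $\mathcal R_v$. With $\hat\ell_i$ denoting the prediction in layer $i$, minimize*

$$\sum_{i\in[h]}\sum_{uv} d_i\big(\ell_i(uv),\hat\ell_i(uv)\big).$$

We write OPT for the minimum. Distances are integers, after scaling. Each $X_i$ is either listed explicitly, or is $\{0,1\}^m$ or $\mathbb Z^m$ with the $\ell_1$ distance, where $m$ is part of the input. We assume that a maximum-weight member of $\mathcal R_v$ can be found in polynomial time for nonnegative weights. Budgets, matroids and explicit lists of maximal sets all qualify.

With one layer, no restriction and the uniform metric, Problem 2 is Problem 1. With one layer whose labels are sets under Hamming distance, it is the multi-label problem of [7]. One layer per color gives the most direct model of overlap.

**Problem 3 (BUDGETED-CHROMATIC-CLUSTERING).** *We are given graphs $G_1,\dots,G_h$ on $V$, one per color, and integer budgets $0\le b_v\le h$. Choose disjoint clusters for each color, with each $v$ in at most $b_v$ clusters overall. For each color $i$, pay one for every edge of $G_i$ not inside a cluster of that color and for every non-edge inside one. Minimize the total.*

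**Example 1.** *Let $abc$ be a red triangle and $bcd$ a green triangle, so that $bc$ has both colors. With budgets 2, the two triangles form a solution of cost 0. With budgets 1, the optimum is 3.*

Discarding labels in advance can destroy the clusters.

**Example 2.** *Let $n\ge4$ be even, and give all pairs the same large label set. A single cluster has Hamming cost 0. Now keep one label per pair, and suppose the retained labels are distinct. Each cluster can then predict only one pair correctly, so the optimum of Problem 1 is a perfect matching.*

Disjointness within a layer cannot simply be dropped. Deciding whether the edges of a graph can be covered by cliques, with each vertex in at most $b$ of them, is **NP**-complete [21]. Without disjointness, no finite ratio would therefore be possible unless **P** = **NP**.

## 3. THE Layered Sampling ALGORITHM

The algorithm rounds a linear program with one variable for each labeled cluster and one for each member of a policy. It extends the cluster LP of Cao et al. [10].

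We omit the layer index when it is clear. Define

$$\mathrm{out}(uv)=d(\ell(uv),o),\qquad \mathrm{in}(uv,c)=d(\ell(uv),c),\qquad D(v)=\tfrac12\sum_{u\ne v}\mathrm{out}(uv).$$

A cluster $S$ with label $c$ is charged for its inner pairs and for half of each pair leaving it:

$$\begin{aligned}\kappa(S,c)&=\sum_{uv\subseteq S}\mathrm{in}(uv,c)+\tfrac12\sum_{u\in S,\,v\notin S}\mathrm{out}(uv)\\&=\sum_{v\in S}D(v)-\sum_{uv\subseteq S}\big(\mathrm{out}(uv)-\mathrm{in}(uv,c)\big).\end{aligned}\tag{1}$$

Cluster labels come from a polynomial-size set $\Lambda_i\subseteq X_i\setminus\{o_i\}$, supplied by Lemma 2. The program has variables $z_{i,S,c}\ge0$ for $S\neq\emptyset$ and $c\in\Lambda_i$, and $\mu_{v,R}\ge0$ for $R\in\mathcal R_v$:

$$\begin{aligned}\min\ &\sum_{i,S,c}\kappa_i(S,c)\,z_{i,S,c}+\sum_{v,R}\mu_{v,R}\sum_{i\notin R}D_i(v)\\ \text{s.t. }&\sum_R\mu_{v,R}=1\quad\text{for all }v,\\&\sum_{S\ni v,\,c}z_{i,S,c}=\sum_{R\ni i}\mu_{v,R}\quad\text{for all }i,v.\end{aligned}\tag{2}$$

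Let LP denote its optimum. Given a feasible solution and a layer, put

$$a_v=\sum_{S\ni v,\,c}z_{S,c},\qquad y^c_{uv}=\sum_{S\supseteq\{u,v\}}z_{S,c},\qquad y_{uv}=\sum_c y^c_{uv}.$$

Then $y_{uv}\le\min(a_u,a_v)$ and $a_v\le1$. By (1), the objective equals

$$\sum_{\text{layers}}\ \sum_{uv}\Big((1-y_{uv})\,\mathrm{out}(uv)+\sum_c y^c_{uv}\,\mathrm{in}(uv,c)\Big).\tag{3}$$

**Algorithm 1: Layered Sampling**

1. Compute a near-optimal solution $(z,\mu)$ of (2).
2. For each $v$ independently, draw $R_v$ from the distribution $\mu_v$.
3. In each layer, start with all objects uncaptured. While some uncaptured $v$ has $a_v>0$, draw $(S,c)$ with probability proportional to $z_{S,c}$. The uncaptured objects of $S$ form a *group* with label $c$ and become captured.
4. From the groups of layer $i$, delete every $v$ with $i\notin R_v$. Output the nonempty groups.

The output is feasible because policies are closed under taking subsets.

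**Computational complexity.** Step 1 dominates. It takes polynomial time for fixed $\varepsilon$, with an exponent that depends on $\varepsilon$. We make no claim of practical efficiency.

### 3.1 Theoretical analysis

We first bound the cost of rounding, then compare LP with OPT, and finally solve the program. Fix a rational $\varepsilon\in(0,1]$.

**The upper bound.**

**Lemma 1.** *The expected cost of Steps 2–4 is at most twice the value of $(z,\mu)$. A solution within this bound can be found deterministically, in time polynomial in the input and the support of $(z,\mu)$.*

*Proof.* Fix a layer and a pair $uv$, and write $y=y_{uv}$. If $y=0$, the pair pays exactly its term in (3). Suppose $y>0$.

The objects share a group precisely when the first drawn set that meets $\{u,v\}$ contains both. They therefore share a group labeled $c$ with probability

$$\frac{y^c_{uv}}{a_u+a_v-y}.\tag{4}$$

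Independently, both survive Step 4 with probability $a_ua_v$. So they share an output cluster labeled $c$ with probability $\theta y^c_{uv}$, where

$$\theta=\frac{a_ua_v}{a_u+a_v-y}.$$

The denominator is at least $\max(a_u,a_v)$, so $\theta\le1$. Also $\theta\ge y$, because

$$a_ua_v-y(a_u+a_v-y)=(a_u-y)(a_v-y)\ge0.$$

The expected cost of the pair is thus at most

$$(1-y^2)\,\mathrm{out}(uv)+\sum_c y^c_{uv}\,\mathrm{in}(uv,c).$$

Since $1-y^2\le2(1-y)$, the first claim follows from (3).

For the second, use conditional expectations. Fix the sets $R_v$ one at a time, and then fix the draws that capture a new object, of which there are at most $n$ per layer. The conditional expectations are explicit: (4) still holds for two uncaptured objects, and the grouping of every other pair is decided. ∎

**The lower bound.** The next lemma uses the standard idea of approximating a median by the median of a small sample.

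**Lemma 2.** *Sets $\Lambda_i$ with $\mathrm{LP}\le(1+\varepsilon)\mathrm{OPT}$ can be constructed in polynomial time.*

*Proof.* Clusters with the null label, and singleton clusters, can be dissolved at no cost. A solution with labels in the sets $\Lambda_i$ gives an integral solution of (2) of the same cost. For an explicit space, take all non-null labels.

For an $\ell_1$ space, fix an odd $k\ge12/\varepsilon^2$. Take all non-null coordinatewise medians of $k$ input labels, with repetition allowed. Relabel each optimal cluster by the median of the labels of $k$ independent uniform pairs inside it.

The $\ell_1$ distance counts the half-integer thresholds, over all coordinates, that separate two points. Fix one threshold. Let $\phi\le1/2$ be the fraction of the cluster's pairs on its minority side, and let $\gamma=1-2\phi$. Every label pays at least $\phi$ per pair for this threshold. The sample median pays $\phi+\gamma\rho$ in expectation, where $\rho$ is the probability that it lies on the minority side.

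If $\gamma\le\varepsilon/3$, then $\phi\ge1/3$ and $\gamma\rho\le\varepsilon\phi$. Otherwise Chebyshev's inequality gives $\rho\le4\phi/(k\gamma^2)$, and again $\gamma\rho\le\varepsilon\phi$. Summing over thresholds and clusters proves the lemma. ∎

**Solving the program.** Pair costs may have very different magnitudes. However, once a cluster label $c$ is fixed, the triangle inequality confines all interactions between objects to the single scale $d(c,o)$. We therefore work in the dual, where labels can be examined one at a time.

We use the following result of Arora, Karger and Karpinski [4]. Fix $\eta>0$, and consider a quadratic polynomial on $\{0,1\}^M$ with quadratic coefficients $O(1)$ and linear coefficients $O(M)$. A point within $\eta M^2$ of its maximum can be found in deterministic polynomial time.

**Lemma 3.** *Given a layer, a non-null label $c$ and rational prices $q_v$ of any sign, we can find in polynomial time a set $S$ such that*

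$$\kappa(S,c)-q(S)\le(1+\varepsilon)\,\kappa(S^*,c)-q(S^*)\qquad\text{for every }S^*\subseteq V.$$

*Proof.* Scale costs and prices so that $d(c,o)=1$. Put

$$w_{uv}=\mathrm{out}(uv)-\mathrm{in}(uv,c),\qquad p_{uv}=\frac{1+w_{uv}}2,\qquad p_{vv}=0.$$

The triangle inequality gives $|w_{uv}|\le1$ and $\mathrm{out}(uv)+\mathrm{in}(uv,c)\ge1$. Hence $p_{uv}\in[0,1]$, $\mathrm{out}(uv)\ge p_{uv}$ and $\mathrm{in}(uv,c)\ge1-p_{uv}$.

With $g_v=q_v-D(v)$, we wish to maximize

$$f(S)=q(S)-\kappa(S,c)=\sum_{v\in S}g_v+\sum_{uv\subseteq S}w_{uv}.$$

We build a polynomial list of sets, including $\emptyset$, and return its best member. Fix $S^*\ne\emptyset$, and write $s=|S^*|$ and $\kappa^*=\kappa(S^*,c)$. It suffices to list a set of value at least $f(S^*)-\varepsilon\kappa^*$. By (1),

$$\sum_{u\in S^*}\Big(\sum_{v\in S^*\setminus\{u\}}(1-p_{uv})+\sum_{v\notin S^*}p_{uv}\Big)\le2\kappa^*.\tag{5}$$

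Order the objects by decreasing $g_v$, and let $T_s$ consist of the first $s$.

*Case 1: $\kappa^*\ge s^2/\varepsilon$.* Here $f(T_s)\ge f(S^*)-2\binom s2\ge f(S^*)-\varepsilon\kappa^*$. We list $T_s$ for every $s$.

*Case 2: $\kappa^*\le\varepsilon s^2/16$.* Let $K_u=\{u\}\cup\{v:p_{uv}>1/2\}$. For $u\in S^*$, each element of $K_u\triangle S^*$ contributes at least $1/2$ to the summand of $u$ in (5). So some $K=K_u$ satisfies $m:=|K\triangle S^*|\le4\kappa^*/s$.

Since $f$ is quadratic with $|w_{uv}|\le1$, every set $T$ of size $m$ satisfies

$$\Big|f(K\triangle T)-f(K)-\sum_{v\in T}\big(f(K\triangle\{v\})-f(K)\big)\Big|\le\binom m2.$$

Let $T$ consist of the $m$ objects with the largest values of $f(K\triangle\{v\})$. Comparing $T$ with $K\triangle S^*$ gives

$$f(K\triangle T)\ge f(S^*)-m^2\ge f(S^*)-\varepsilon\kappa^*.$$

We list this set for every $u$ and $m$.

*Case 3: $\varepsilon s^2/16<\kappa^*<s^2/\varepsilon$.* Let $k=\lceil400/\varepsilon^2\rceil$. Draw $u_1,\dots,u_k$ independently and uniformly from $S^*$, and put

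$$B=\{v:p_{u_jv}\ge1/k\text{ for some }j\},\qquad Z=S^*\setminus B.$$

By (5), the average of $\sum_vp_{uv}$ over $u\in S^*$ is at most $s+2\kappa^*/s\le3s/\varepsilon$. Thus $\mathrm E|B|\le3k^2s/\varepsilon$.

For $v\in S^*$, let $\phi$ be the fraction of $u\in S^*$ with $p_{uv}\ge1/k$. Then $\sum_{u\in S^*}p_{uv}\le s(\phi+1/k)$ and $\Pr[v\in Z]=(1-\phi)^k$. Since $\phi(1-\phi)^k\le1/k$,

$$\mathrm E\sum_{v\in Z}\sum_{u\in S^*}p_{uv}\le2s^2/k.$$

By Markov's inequality, some sample satisfies both

$$|B|\le9k^2s/\varepsilon\qquad\text{and}\qquad\sum_{v\in Z}\sum_{u\in S^*}p_{uv}\le6s^2/k.$$

For this sample, replace $Z$ by the first $|Z|$ objects outside $S^*\cap B$. These objects lie in $T_s$, and the linear part of $f$ does not decrease. Each old pair meeting $Z$ had weight $-1+2p_{uv}$, and the pair replacing it has weight at least $-1$. The loss is therefore at most $12s^2/k\le\varepsilon^2s^2/32$.

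The new set lies in $U=B\cup T_s$, and $|U|\le10k^2s/\varepsilon$. When maximizing $f$ over subsets of $U$, we may include every object with $g_v>|U|$ and exclude every object with $g_v<-|U|$. The remaining linear coefficients have absolute value at most $2|U|$. Apply [4] with $M=|U|$, keeping the fixed variables as dummies, and with $\eta=\varepsilon^4/(3200k^4)$. This loses at most another $\varepsilon^2s^2/32$.

The total loss is at most $\varepsilon^2s^2/16<\varepsilon\kappa^*$. We list the result for every $s$ and every $k$-tuple of objects. ∎

**Lemma 4.** *In polynomial time we can find a feasible solution of (2) with polynomial support and value at most $\max\{1/3,(1+\varepsilon)^2\mathrm{LP}\}$.*

*Proof.* The dual has unrestricted variables $\lambda_v$ and $q_{i,v}$. It maximizes $\sum_v\lambda_v$ subject to

$$\sum_{v\in S}q_{i,v}\le\kappa_i(S,c),\qquad\lambda_v\le\sum_{i\in R}q_{i,v}+\sum_{i\notin R}D_i(v).$$

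The second family is separated exactly by maximizing the weights $D_i(v)-q_{i,v}$ over $\mathcal R_v$. Layers of negative weight can be omitted, since the policy is closed under taking subsets. For the first family, apply Lemma 3 to every $i$ and $c\in\Lambda_i$. If no violated constraint is found, we *accept* the point. In that case $(\lambda,q)/(1+\varepsilon)$ is dual feasible, by Lemma 3 and because $D_i(v)\ge0$.

For a target $\tau$, run the ellipsoid method [16] with the additional constraint $\sum_v\lambda_v\ge\tau$. If a point is accepted, then $\tau\le(1+\varepsilon)\mathrm{LP}$. Otherwise the method produces polynomially many dual constraints that rule out value $\tau$. Restrict (2) to the corresponding variables and the variables $\mu_{v,\emptyset}$, which ensure feasibility. By duality, this program has optimum below $\tau$.

Try $\tau=(1+\varepsilon)^j/3$ for $j=0,1,\dots$ until the second outcome occurs. This takes polynomially many trials, since $\mathrm{LP}\le\sum_{i,v}D_i(v)$. Either $j=0$, or the previous trial accepted a point and $\tau\le(1+\varepsilon)^2\mathrm{LP}$. ∎

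**The approximation ratio.**

**Theorem 1.** *For every fixed $\varepsilon>0$, Problem 2 has a deterministic polynomial-time $(2+\varepsilon)$-approximation.*

*Proof.* Lemmas 1, 2 and 4 give a solution of cost at most $\max\{2/3,\,2(1+\varepsilon)^3\mathrm{OPT}\}$. Costs are integers, so a cost of at most $2/3$ is zero. Rescale $\varepsilon$. ∎

**Corollary 1.** *Chromatic correlation clustering with label sets under Hamming distance has a $(2+\varepsilon)$-approximation, for any number of labels and any degrees.*

## 4. OTHER ALGORITHMS

In Algorithm 1 the objects choose their layers independently. Under budgets we can do better by making them give up the same colors.

### 4.1 Giving up colors together

**Lemma 5.** *For each $v$, let $x_v\in[0,1]^h$ be a rational vector with integer sum $m_v$. In expected polynomial time we can draw sets $Q_v\subseteq[h]$ such that:*

1. *$|Q_v|=m_v$ and $\Pr[i\in Q_v]=x_{v,i}$.*
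2. *For every color $i$ and all objects $v_1,\dots,v_r$ with $x_{v_1,i}\ge\dots\ge x_{v_r,i}$,*

$$\Pr[i\in Q_{v_1}\cup\dots\cup Q_{v_r}]\le\sum_{j=1}^r\frac{x_{v_j,i}}j.$$

*Proof.* Let $\nu_v$ be Sampford's distribution on sets of size $m_v$ [23]. It fixes the integral coordinates of $x_v$. Among the fractional coordinates, it chooses a set $T$ of the required size with probability proportional to

$$\Big(\sum_{j\in T}(1-x_{v,j})\Big)\prod_{j\in T}\frac{x_{v,j}}{1-x_{v,j}}.$$

Its marginals are exactly $x_v$. Brändén and Jonasson [9] proved that it is strongly Rayleigh. We need only one consequence: after conditioning on the inclusion of any set, the inclusions of two distinct elements have nonpositive covariance. The conditional probabilities can be computed from the displayed formula by dynamic programming.

Start with $Q_v=\emptyset$. At each moment define

$$\pi_v(i)=\Pr_{T\sim\nu_v}[\,i\in T\setminus Q_v\mid Q_v\subseteq T\,].$$

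In one step, draw a uniform color $j$ and a uniform $\xi\in[0,1)$, shared by all objects. Every $v$ with $\xi<\pi_v(j)$ adds $j$ to $Q_v$. Repeat until all sets are full. Primes will denote values after a step.

We claim that, given the current state,

$$\pi'_v(i)\le\pi_v(i)\qquad\text{and}\qquad\mathrm E\,\pi'_v(i)=(1-1/h)\,\pi_v(i).\tag{6}$$

The inequality follows from nonpositive covariance. For the equality, omit $v$, let $k=m-|Q|$, and let $\pi(i,j)$ be the conditional probability that both $i$ and $j$ lie in $T\setminus Q$. Then $\sum_j\pi(j)=k$ and $\sum_{j\ne i}\pi(i,j)=(k-1)\pi(i)$. Color $j$ is added with probability $\pi(j)/h$, so

$$h\,\mathrm E[\pi'(i)-\pi(i)]=-\pi(i)^2+\sum_{j\ne i}\big(\pi(i,j)-\pi(i)\pi(j)\big)=-\pi(i).$$

This proves (6).

The number of missing elements is $\sum_{v,i}\pi_v(i)$, so the process ends after $O(h\log(2nh))$ steps in expectation. The probability that $v$ ever adds $i$ is

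$$\sum_{t\ge0}\frac1h\Big(1-\frac1h\Big)^tx_{v,i}=x_{v,i}.$$

For the second property, fix $i$ and write $\pi_j=\pi_{v_j}(i)$. Define

$$n(\tau)=|\{j:\pi_j>\tau\}|,\qquad\Phi=\int_0^1H_{n(\tau)}\,d\tau,$$

with $H_0=0$. Initially $\Phi=\sum_jx_{v_j,i}/j$. For $0\le k'\le k$ and $k\geq1$ we have $H_k-H_{k'}\ge(k-k')/k$. Summing over the $j$ with $\pi_j>0$, we obtain

$$\Phi-\Phi'\ \ge\ \sum_j\int_{\pi'_j}^{\pi_j}\frac{d\tau}{n(\tau)}\ \ge\ \sum_j\Big(1-\frac{\pi'_j}{\pi_j}\Big)\int_0^{\pi_j}\frac{d\tau}{n(\tau)}.$$

The second inequality holds because $1/n(\tau)$ is nondecreasing. By (6),

$$\mathrm E[\Phi-\Phi']\ge\frac1h\sum_j\int_0^{\pi_j}\frac{d\tau}{n(\tau)}=\frac1h\max_j\pi_j.$$

The right side is exactly the probability that some $v_j$ adds $i$ in this step. Summing over all steps bounds the required probability by the initial value of $\Phi$. ∎

In *locally budgeted edge-colored clustering* [12], the input is a hypergraph with colored hyperedges, and each vertex $v$ picks at most $b_v$ colors. We pay one for each hyperedge whose color is not picked by all of its vertices. We allow parallel hyperedges of different colors. The *rank* is the maximum size of a hyperedge.

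If every $G_i$ is a disjoint union of cliques, Problem 3 is an instance of this problem of rank 2. Indeed, an edge must be paid for when an endpoint does not use its color. Restricting each clique to the objects that use its color incurs no other cost.

**Theorem 2.** *Locally budgeted edge-colored clustering in rank $r$ has a randomized $H_r$-approximation, for arbitrary budgets. In particular, Problem 3 has a $3/2$-approximation when every $G_i$ is a disjoint union of cliques.*

*Proof.* Let $i(e)$ be the color of hyperedge $e$, and assume $b_v\le h$. Minimize $\sum_e\max_{v\in e}x_{v,i(e)}$ over $x_v\in[0,1]^h$ with $\sum_ix_{v,i}=h-b_v$. This is a linear program. It is a relaxation, since in any solution $v$ leaves at least $h-b_v$ colors unused. Apply Lemma 5 and let $v$ pick the colors outside $Q_v$. Hyperedge $e$ is paid for with probability at most $H_r\max_{v\in e}x_{v,i(e)}$. ∎

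### 4.2 Budgets on arbitrary graphs

For general instances of Problem 3 we also use the Balls algorithm [2]. It repeatedly picks a random remaining vertex and clusters it with its remaining neighbors. A *bad triangle* is a triple with exactly two edges. The triangle-packing analysis of Balls, together with weak duality, gives the following.

**Lemma 6 (Ailon et al. [2]).** *Suppose the pairs have nonnegative weights that sum to at least 3 on every bad triangle. Then the expected cost of Balls is at most the total weight.*

**Algorithm 2: Budgeted Sampling**

1. Solve (2) by Lemma 4. Add weight to singleton clusters until, for every $v$, the values $a_v\le1$ sum to $b_v$ over the colors. This leaves (3) unchanged.
2. Apply Lemma 5 to the values $1-a_v$, and put $A_i=\{v:i\notin Q_v\}$.
3. For each color $i$, with probability $4/5$ form groups as in Algorithm 1 and restrict them to $A_i$. Otherwise run Balls on $G_i[A_i]$.

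All budgets are respected. Fix a color and a pair $uv$, and write

$$y=y_{uv},\qquad N=a_u+a_v-y,\qquad s=\Pr[u,v\in A_i].$$

We have $y\le N\le2-y$ and $s\le\max(a_u,a_v)\le\min(1,N)$. Lemma 5 gives

$$s\ge a_u+a_v-1+\frac{1-\max(a_u,a_v)}2\ \ge\ \sigma(N):=N+y-1+\frac{\max(0,1-N)}2.\tag{7}$$

Note that $\sigma(N)\ge(3y-1)/2$. When $s>0$, let $P=y/N$ and define

$$e_{uv}=\begin{cases}1+4P-(9y-4)/s&\text{if }uv\text{ is an edge of }G_i,\\9y/s-4P&\text{otherwise.}\end{cases}$$

**Lemma 7.** *Non-edges satisfy $e_{uv}\ge5y$. Edges satisfy $e_{uv}\ge\max(0,4-5y)$.*

*Proof.* For a non-edge, $P\le y/s$ gives $e_{uv}\ge5y/s\ge5y$.

For an edge with $y\le4/9$, the bounds $P\ge y/2$ and $s\le1$ give $e_{uv}\ge5-7y\ge4-5y>0$.

Now let $y>4/9$ and put $\gamma=\min(1,5y-3)$. The claim is equivalent to $s(\gamma+4y/N)\ge9y-4$. Since $s\ge\sigma(N)>0$ and $9y-4>0$, it suffices to prove

$$F(N):=\sigma(N)(\gamma+4y/N)-(9y-4)\ge0\qquad\text{on }[y,2-y].$$

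Direct calculation gives the following values, all nonnegative.

| | $F(1)$ | $(2-y)\,F(2-y)$ |
|---|---|---|
| $\gamma=1$ | $4(1-y)^2$ | $(1-y)(10-9y)$ |
| $\gamma=5y-3$ | $(3y-2)^2$ | $4y^2-5y+2$ |

On $[1,2-y]$, $F$ is an affine function minus $4y(1-y)/N$. It is concave, and hence nonnegative there.

On $[y,1]$, $2F$ equals $\gamma N+4y(2y-1)/N$ plus a constant. If $y\ge1/2$, its derivative is at most

$$5y-3-4y(2y-1)=-(8y^2-9y+3)<0,$$

so $F(N)\ge F(1)$. If $y<1/2$, then $F$ is concave on this interval and $2F(y)=15y^2-20y+7>0$. ∎

**Theorem 3.** *For every fixed $\varepsilon>0$, Problem 3 has a randomized $(9/5+\varepsilon)$-approximation.*

*Proof.* Theorem 1 solves the instances with $\mathrm{OPT}=0$, so assume $\mathrm{OPT}\ge1$.

Fix a color. Almost surely, every pair inside $A_i$ has $s>0$. Consider a bad triangle in $A_i$ with edges $uv$ and $uw$. Inclusion–exclusion over the sets containing $u$ gives $y_{uv}+y_{uw}-y_{vw}\le a_u\le1$. By Lemma 7,

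$$e_{uv}+e_{uw}+e_{vw}\ge8-5(y_{uv}+y_{uw}-y_{vw})\ge3.$$

Given $A_i$, Lemma 6 therefore lets us pay for Balls by charging $e_{uv}$ to each pair inside $A_i$. In the other branch of Step 3, such a pair shares a group with probability $P$, by (4).

When $s>0$, the total expected charge to an edge is

$$1-s+s\Big(\tfrac45(1-P)+\tfrac15e_{uv}\Big)=\tfrac95(1-y),$$

and the charge to a non-edge is

$$s\Big(\tfrac45P+\tfrac15e_{uv}\Big)=\tfrac95y.$$

When $s=0$, a non-edge costs nothing. An edge costs 1, but (7) then forces $y\le1/3$, so $1\le\frac95(1-y)$.

The expected cost is thus at most $9/5$ times (3). Lemma 4 completes the proof, after rescaling $\varepsilon$. ∎

## 5. HARDNESS OF APPROXIMATION

### 5.1 General policies

A Label Cover instance is a bipartite graph with edge set $E$, an alphabet $\Sigma$, and a map $\varphi_e:\Sigma\to\Sigma$ for each edge. An assignment $\alpha$ satisfies $e=uv$, with $u$ on the left, if $\varphi_e(\alpha_u)=\alpha_v$. For every $\delta>0$ and a suitable constant-size alphabet, it is **NP**-hard to distinguish satisfiable instances from those in which at most $\delta|E|$ edges can be satisfied [22].

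**Theorem 4.** *Approximating Problem 2 within $2-\varepsilon$ is **NP**-hard. This holds even when all label spaces are $\{0,1\}$ and each policy has a constant number of explicitly listed maximal sets.*

*Proof.* The objects are the Label Cover vertices. Create a layer $(e,\beta)$ for every $e\in E$ and $\beta\in\Sigma$. In this layer, the pair $e$ has label 1 and all other pairs have the null label 0.

Each object has one permitted set for each $\alpha\in\Sigma$, and its policy consists of the subsets of these sets. For a left vertex $u$, the set omits exactly the layers $(e,\varphi_e(\alpha))$ with $e\ni u$. For a right vertex $v$, it omits exactly the layers $(e,\alpha)$ with $e\ni v$.

Any solution selects a symbol at each vertex. For a fixed selection, it is optimal to cluster $e$ in each layer $(e,\beta)$ that both endpoints permit. The layers of $e$ then cost 1 in total if $e$ is satisfied, and 2 otherwise. So the optimum is $|E|$ in the first case and at least $(2-\delta)|E|$ in the second. ∎

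### 5.2 Budgets

We use the following theorem of Feige, Lovász and Tetali [14], stated for set systems. Suppose there are $n$ elements, every set has size $d$, and every element lies in the same number $f$ of sets. Let $t=n/d$. For all fixed $\delta,C>0$, it is **NP**-hard to distinguish the following cases.

- **Yes:** some $t$ sets partition the elements.
- **No:** for every $k\le Ct$, any $k$ sets cover at most $\big(1-(1-1/t)^k+\delta\big)n$ elements.

**Theorem 5.** *For every fixed $r\ge2$, approximating locally budgeted edge-colored clustering in rank $r$ within $H_r-\varepsilon$ is **NP**-hard, even with equal budgets. Approximating Problem 3 within $3/2-\varepsilon$ is **NP**-hard, even when the budgets are equal and the edges of each color form one clique.*

*Proof.* Take $C=\ln(1/\delta)$. The No bound then holds for all $k$, since it is trivial for $k>Ct$. We may assume $t\ge1/\delta$, because smaller $t$ can be handled by enumeration. Replacing each element by $r$ copies ensures $d\ge r$.

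The vertices are the elements. Give each set its own color, and make all its $r$-subsets hyperedges of that color. Every budget is $f-1$.

In the Yes case, give up the $t$ colors of the partition. This costs $t\binom dr$.

In the No case, consider any solution. Each element fails to pick the color of some set containing it. Assign it to one such set. Let $\alpha_jd$ elements be assigned to set $j$, with $\alpha_1\ge\alpha_2\ge\cdots$, and extend this sequence by zeros. With $\psi(x)=1-(1-x)^r$, the cost is at least

$$\sum_j\Big(\binom dr-\binom{d-\alpha_jd}r\Big)\ge\binom dr\sum_j\psi(\alpha_j).$$

Put $\beta_j=(1-1/t)^{j-1}$. Both sequences sum to $t$, and the No condition gives

$$\sum_{j\le k}(\alpha_j-\beta_j)\le\delta t\qquad\text{for all }k.\tag{8}$$

Since $\psi$ is concave and the totals agree,

$$\sum_j\big(\psi(\beta_j)-\psi(\alpha_j)\big)\le\sum_j\psi'(\alpha_j)(\beta_j-\alpha_j)=\sum_j\big(r-\psi'(\alpha_j)\big)(\alpha_j-\beta_j).$$

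The coefficients $r-\psi'(\alpha_j)$ lie in $[0,r]$, are nonincreasing, and eventually vanish. By summation by parts and (8), the last sum is at most $r\delta t$.

Finally, $\beta_j-\beta_{j+1}=\beta_j/t$. Hence $\frac1t\sum_j\psi(\beta_j)$ is a Riemann sum of mesh $1/t$ for

$$\int_0^1\frac{\psi(x)}x\,dx=\int_0^1\sum_{k=0}^{r-1}(1-x)^k\,dx=H_r.$$

The integrand is monotone with values in $[1,r]$, so the error is at most $r/t\le r\delta$. Every solution therefore costs at least $(H_r-2r\delta)\,t\binom dr$. Choose $\delta<\varepsilon/(2r)$.

For $r=2$, each color is a clique, and the equivalence in Section 4.1 gives the second statement. ∎

## 6. RELATED WORK

**Chromatic correlation clustering.** The degree-dependent guarantee of [6] for Problem 1 was made constant by Anava et al. [3] and improved several times. Abbasi et al. [1] obtain $2+\varepsilon$ with a cluster LP, also for fractional color weights that satisfy probability constraints. Theirs is the closest result to Theorem 1. It concerns one partition, with all labels on a common scale. A preprint of Lee, Fan and Lee [20] states ratio 1.64 for Problem 1. We do not improve the ratio for that special case.

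**Multiple labels and overlaps.** Distances between label sets were introduced in [7]. Klodt et al. [19] study a different multi-label objective, in which a cluster has one color and an edge is satisfied if it carries that color. Overlapping correlation clustering without colors is treated heuristically in [8]. Crane et al. [12] introduced local budgets for edge-colored clustering, where non-edges carry no penalty. They gave ratios $r$ and $b+1$ for rank $r$ and budget $b$.

**Correlation clustering and rounding.** Correlation clustering is due to Bansal, Blum and Chawla [5]. The cluster LP, rounding by sampled clusters, and the combination of such rounding with a pivot algorithm come from the line of work culminating in [10]. The sampling goes back to Kleinberg and Tardos [18]. García-Soriano and Schohn [15] solve the uncolored cluster LP by approximate dual separation, which is also the route of Lemmas 3 and 4. They obtain ratio 1.387, and a later preprint [11] rounds this LP within $4/3$.

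For $m_v=1$, the process in Lemma 5 is Kleinberg–Tardos rounding. Gradual conditioning of a distribution is a standard tool in the analysis of sampling algorithms [13]. Here we run it with shared randomness for all objects and obtain the harmonic bound. Our use of the ellipsoid method with an approximate oracle is also standard [17].

## 7. CONCLUSIONS

Chromatic correlation clustering remains approximable within $2+\varepsilon$ when labels are points of arbitrary metric spaces and clusters of different layers overlap. For general overlap policies, this ratio is optimal. Budgets allow a better ratio, and we determined it exactly when each color consists of disjoint cliques.

Two gaps remain. For Problem 3 on arbitrary graphs, we have only placed the threshold between $3/2$ and $9/5$. For a single layer with metric labels, Theorem 4 does not apply, and a ratio below 2 may be possible.
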